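# MINIMAX RISK IN ROBUST ESTIMATION WITHOUT INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

Beran (1980) judges an estimate $T$ by the Hellinger distance between the fitted law $P_T^n$ and the actual law of the whole sample, which he takes to be a product measure. Here the actual law may be any distribution, however dependent, whose Hellinger affinity with the model is at least $\rho$. The local asymptotic minimax risk is found for identifiable, quadratic mean differentiable models with nonsingular information, under any bounded continuous monotone loss. For squared Hellinger loss and every $\rho\in(0,1)$, it is attained by all efficient estimators, without truncation, and by no other regular estimator. In the normal location model the sample mean is then exactly minimax at every sample size. The expected affinity that can be guaranteed with $k$ parameters lies between $(0.8706)^k\rho^3$ and $(0.8945)^k\rho^3$, whereas in Beran's setting it is linear in $\rho$. Other losses behave differently. In the normal model, no nonrandomized estimator is minimax for a suitably truncated loss, and unbounded losses have infinite minimax risk.

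*Key words and phrases.* Robust estimation, dependent observations, Hellinger affinity, minimax estimators, log-concavity.

## 1. Introduction

How well can a parametric model be fitted when the independence of the observations is itself only an approximation? Beran (1980) proposed a risk under which this question makes sense. The thing to be estimated is the joint distribution $Q$ of the sample, its estimate is $P^n_{T_n}$, and the loss is an increasing function of the Hellinger distance between them. No "true parameter" has to be defined outside the model, and $Q$ need not be a product measure.

Beran studied this risk for independent identically distributed observations whose marginal perturbations range over a strongly compact set. He proved that efficient estimators, such as the mean of a nearly normal sample, are asymptotically minimax for bounded loss. He also cautioned that his neighborhoods are small, and that larger ones should select other estimators. For independent observations, and with other formulations of the risk, later work bears this out (Beran (1981, 1982), Millar (1981), Rieder (1994)).

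This paper takes the largest neighborhood of a given radius: the full Hellinger ball of joint distributions. It allows gross errors, unequal marginals and arbitrary dependence. The main finding is that, for squared Hellinger loss, the efficient estimators are again the minimax ones, whatever the radius. The risk, however, changes its form. If the best member of the model has affinity $\rho$ with $Q$, the expected affinity of the fitted member is $(4/5)^{k/2}\rho$ in Beran's limit. Without independence, only a multiple of $\rho^3$ can be guaranteed.

Neighborhoods of a joint distribution have mostly been defined by relative entropy. Levy and Nikoukhah (2004) show that the nominal least squares estimator stays minimax in a Gaussian problem of this kind. Adusumilli (2026) finds that efficient estimators remain asymptotically optimal, and Andrews, Li and Shang (2026) prove a local asymptotic minimax theorem for constrained misspecification. These are the closest results known to me. Their losses are functions of the error in a parameter or signal, so misspecification only reweights a fixed loss. Lecestre (2023) gives Hellinger risk bounds, up to constant factors, for estimating a marginal distribution from dependent data.

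In Beran's risk, $Q$ is both the sampling distribution and the target. Finding the least favorable $Q$ is therefore a nonconvex cubic problem, and a symmetric monotone loss no longer ensures that the efficient estimator is best (Example 3). The main step below shows that every solution of the cubic problem is log-concave. A random rotation of any solution is then least favorable against all estimators.

## 2. The main results

Write $A(P,Q)=\int(dP\,dQ)^{1/2}$ for the affinity of two probabilities and $H^2=2-2A$ for their squared Hellinger distance. Let $\{P_\tau:\tau\in\Theta\}$ be probabilities on $(\mathscr X,\mathscr A)$. An estimator $T_n$ takes values in $\Theta$. It may depend on an auxiliary random variable that is independent of the sample. Its risk at an arbitrary probability $Q$ on $\mathscr X^n$ is

$$R_n(T_n,Q)=E_Q\,w[H^2(P^n_{T_n},Q)].\tag{2.1}$$

Fix $0<\rho<1$. The Hellinger ball of radius $(2-2\rho)^{1/2}$ about $P_\tau^n$ is

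$$B_n(\tau)=\{Q:A(P^n_\tau,Q)\ge\rho\}.\tag{2.2}$$

The asymptotic results concern a fixed $\theta\in\Theta$.

*Assumption 1.* $\Theta$ is open in $R^k$ and $\tau\to P_\tau$ is Hellinger continuous. There is $\eta_\theta\in L_2^k(P_\theta)$ such that

$$\|(dP_\tau)^{1/2}-(dP_\theta)^{1/2}-(\tau-\theta)'\eta_\theta(dP_\theta)^{1/2}\|=o(|\tau-\theta|),$$

and $I(\theta)=4\int\eta_\theta\eta_\theta'\,dP_\theta$ is nonsingular.

*Assumption 2.* For every $\epsilon>0$, $\inf\{H(P_\tau,P_\theta):|\tau-\theta|\ge\epsilon\}>0$.

*Assumption 3.* The function $w:[0,2]\to[0,\infty)$ is continuous and nondecreasing, with $w(0)=0<w(2)$.

Put $\theta_n(t)=\theta+n^{-1/2}I^{-1/2}(\theta)t$ and $P_{n,t}=P^n_{\theta_n(t)}$. Define

$$Y_n=n^{1/2}I^{1/2}(\theta)(T_n-\theta),\qquad Z_n=2n^{-1/2}I^{-1/2}(\theta)\textstyle\sum_{i=1}^n\eta_\theta(x_i),$$

$$\bar R_n(T_n,c)=\sup_{|t|\le c}\ \sup_{Q\in B_n(\theta_n(t))}R_n(T_n,Q).\tag{2.3}$$

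Call $\{T_n\}$ *regular with noise* $\nu$ if, under $P^n_\theta$,

$$(Z_n,\,Y_n-Z_n)\Rightarrow N_k(0,I)\times\nu.\tag{2.4}$$

By the convolution theorem, this holds for every estimator that is regular in the usual sense (Bickel, Klaassen, Ritov and Wellner (1993), Section 2.3). The estimator is *efficient* if $\nu$ is the unit mass $\delta_0$ at the origin.

The bounds are expressed in $L_2(R^k)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $g(z)=(2\pi)^{-k/4}\exp(-|z|^2/4)$ be the square root of the standard normal density. Let $W(a)=w(2)-w(2-2a)$ for $0\le a\le1$, and define

$$\mathscr F(\rho)=\{f\ge0:\ \|f\|\le1,\ \langle f,g\rangle\ge\rho\},\tag{2.5}$$

$$G(f,u)=\int f^2(z)\,W[(f*g)(z+u)]\,dz.\tag{2.6}$$

For a probability $\nu$ on $R^k$, put

$$K(\nu)=w(2)-\inf_{f\in\mathscr F(\rho)}\int G(f,u)\,\nu(du),\qquad K_*=\inf_\nu K(\nu).\tag{2.7}$$

Here $f^2$ plays the role of the density of $Z_n$ under the part of $Q$ that resembles the model. An estimate with standardized error $s$ then earns the affinity $(f*g)(s)$.

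**THEOREM 1.** *Let Assumptions 1 to 3 hold. Then the infimum $K_*$ is attained, and the following statements hold.*

(i) $\lim_{c\to\infty}\liminf_{n\to\infty}\inf_{T_n}\bar R_n(T_n,c)\ge K_*$.

(ii) *If $\{T_n\}$ is regular with noise $\nu$, then* $\lim_{c\to\infty}\liminf_{n\to\infty}\bar R_n(T_n,c)\ge K(\nu)$.

(iii) *Let $\{T_n\}$ be efficient, and let $U$ have law $\nu$ and be independent of the sample. Let $T_n^\nu$ equal $T_n+n^{-1/2}I^{-1/2}(\theta)U$ when this lies in $\Theta$, and $T_n$ otherwise. Then* $\limsup_{n\to\infty}\bar R_n(T_n^\nu,c)\le K(\nu)$ *for every $c$.*

(iv) *If $P_\tau=N_k(\tau,I)$ and $\Theta=R^k$, then for every $n\ge1$,*

$$\inf_{T_n}\sup_\tau\sup_{Q\in B_n(\tau)}R_n(T_n,Q)=K_*,\tag{2.8}$$

*and the maximum risk of $\bar x+n^{-1/2}U$ is at most $K(\nu)$.*

Thus an efficient estimator becomes asymptotically minimax once suitable independent noise is added. The principal result says when no noise is needed.

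**THEOREM 2.** *Let Assumptions 1 to 3 hold. Suppose that either*

(a) *$w(z)=z$, and $\rho\in(0,1)$ is arbitrary; or*

(b) *$w$ is twice continuously differentiable on $[0,2]$, and $\rho$ exceeds a certain constant $\rho_0(w,k)<1$.*

*Then $\delta_0$ is the only minimizer of $K$. Hence a regular estimator attains the bound $K_*$ if and only if it is efficient. In the normal location model, the sample mean attains (2.8) for every $n$.*

In case (a), $K_*=2-2V_k(\rho)$, where

$$V_k(\rho)=\inf_{f\in\mathscr F(\rho)}J(f),\qquad J(f)=\int f^2\,(f*g)\,dz.\tag{2.9}$$

The number $V_k(\rho)$ is the largest expected affinity that can be guaranteed.

**THEOREM 3.** *Let $\gamma=[(35+13\sqrt{13})/108]^{1/2}=0.8706\ldots$.*

(i) *For all $k$ and $\rho$,*

$$\gamma^k\rho^3\le V_k(\rho)\le(4/5)^{k/2}\rho^3.\tag{2.10}$$

(ii) *The ratio $V_k(\rho)/\rho^3$ is nondecreasing in $\rho$. It equals a constant $c_k$ when $\rho^2\le(2/9)^k$, and $\lim_{k\to\infty}c_k^{1/k}=\gamma$.*

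(iii) *For fixed $k$, as the radius $r=(2-2\rho)^{1/2}$ tends to zero,*

$$V_k(\rho)=(4/5)^{k/2}-\alpha_kr+o(r),\tag{2.11}$$

*where $\alpha_k>0$ and $\alpha_k^2=5(2/3)^{k/2}+4(8/13)^{k/2}-9(4/5)^k$.*

For $k=1$ the two sides of (2.10) differ by less than three percent. The corresponding value in Beran (1980), equation (2.18), is $(4/5)^{k/2}\rho$, with $\rho=\exp(-b^2/2)$. A small neighborhood therefore costs a multiple of $r^2$ in his setting and a multiple of $r$ here.

In the following examples, $P_\tau=N_k(\tau,I)$. Proofs are in Section 4.

*Example 1.* For every $n$ and every probability $Q$ on $(R^k)^n$,

$$E_Q\,A(P^n_{\bar x},Q)\ \ge\ c_k\,\sup_\tau A(P^n_\tau,Q)^3.\tag{2.12}$$

No estimator satisfies this for all $Q$ with a larger constant. No estimator satisfies it with a smaller exponent and any positive constant.

*Example 2.* Let $w(z)=z$. If $\exp(-b^2/2)>\rho$, then for large $n$ the ball $B_n(\tau)$ contains the gross error laws $[(1-b^2/n)P_\tau+(b^2/n)M]^n$, with $M$ arbitrary. Under these laws the sample mean can be arbitrarily wild with probability near $1-\exp(-b^2)$. Even so, the coordinatewise median, the trimmed means and Huber's estimators, with fixed tuning constants, all have strictly larger asymptotic maximum risk than the mean.

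*Example 3.* For every $k$ and $\rho$ there is $z_0\in(2-2\rho,2)$ such that the loss $w(z)=\min(z,z_0)$ has the following property. For every $n$, each nonrandomized estimator has maximum risk $z_0$, the largest possible value, while the minimax risk (2.8) is strictly smaller. Thus Theorem 2 does not extend to all bounded losses, and the noise in Theorem 1 cannot always be drawn from the data.

*Example 4.* Let $w\ge0$ be nondecreasing and unbounded on $[0,2)$. Then every estimator has infinite maximum risk. Beran found such divergence for the sample mean with $w(z)=-2\log(1-z/2)$. Over the balls (2.2), no estimator escapes it.

These results do not recommend the mean when independence is credible. Resistant estimators do protect against independent gross errors. But a ball of joint distributions lets the same probability be spent on spoiling the entire sample, and no estimator survives that event. Theorem 2 shows that, once this is allowed, efficiency decides the comparison among regular estimators. The laws used for the lower bounds in Theorem 1 are exchangeable, so assuming exchangeability would not change Theorems 1 and 2. It remains open which other losses give the conclusion of Theorem 2 at every radius.

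## 3. Ancillary results

Propositions 1 and 2 concern the limiting game. Propositions 3 and 4 contain the main argument for Theorem 2. Proposition 5 constructs unfavorable distributions for the sample.

Let $f\ge0$, $\|f\|\le1$ and $h=f*g$. Then $h(u)=\langle f,g(\cdot-u)\rangle$, and $(g*g)(u)=\exp(-|u|^2/8)$. It follows that

$$0\le h\le1,\qquad|h(u)-h(u')|\le|u-u'|/2,\qquad\lim_{|u|\to\infty}h(u)=0.\tag{3.1}$$

Since $W(0)=0$, the function $G(f,\cdot)$ is continuous and vanishes at infinity. If $\omega$ is the modulus of continuity of $W$, then

$$\sup_u|G(f,u)-G(f_1,u)|\le2w(2)\|f-f_1\|+\omega(\|f-f_1\|).\tag{3.2}$$

Call $f\in\mathscr F(\rho)$ *tame* if it is continuous with compact support, $\|f\|<1$ and $\langle f,g\rangle>\rho$. Tame functions are dense in $\mathscr F(\rho)$, because mixing with $(1+\rho)g/2$ makes both constraints strict.

**PROPOSITION 1.** *The infimum $K_*$ is attained, and*

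$$w(2)-K_*=\inf_\pi\sup_u\int G(f,u)\,\pi(df),\tag{3.3}$$

*where $\pi$ ranges over the finitely supported probabilities on tame functions.*

PROOF. We use the following case of the minimax theorem of Fan (1953). Let $X$ be compact and convex, let $Y$ be convex, and let a real function on $X\times Y$ be affine in each variable and continuous in the first. Then $\max_X\inf_Y=\inf_Y\max_X$.

Take for $X$ the subprobabilities $\nu$ on $R^k$ with the vague topology, and for $Y$ the finitely supported probabilities $\pi$ on $\mathscr F(\rho)$. The function is $\iint G\,d\pi\,d\nu$. Since $G\ge0$, any mass missing from an optimal $\nu$ may be put at the origin. By (3.2), tame functions suffice. ∎

Let $\dot R^k$ be the one-point compactification of $R^k$, and set $(f*g)(\infty)=0$. For a Markov kernel $D$ from $R^k$ to $\dot R^k$ and a probability $\beta$ on $\dot R^k$, define

$$\begin{aligned}\Gamma_1(f,t)&=\iint f^2(z-t)\,W[(f*g)(s-t)]\,D(ds;z)\,dz,\\ \Gamma_2(f,t)&=\int W[(f*g)(s-t)]\,\beta(ds).\end{aligned}\tag{3.4}$$

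Let $\mathrm{Av}_c$ denote the Lebesgue average over $|t|\le c$.

**PROPOSITION 2.** *Fix a finitely supported probability $\pi$ on $\mathscr F(\rho)$. As $c\to\infty$, uniformly in $D$ and $\beta$,*

$$\mathrm{Av}_c\int\Gamma_1\,d\pi\le\sup_u\int G(f,u)\,\pi(df)+o(1),\qquad\mathrm{Av}_c\int\Gamma_2\,d\pi=o(1).$$

PROOF. Let $l=c^{1/2}$, and let $S$ be the supremum in the statement. For fixed $z$ and finite $s$, the integrand of $\Gamma_1$ has integral $G(f,s-z)$ over $t\in R^k$. For $s=\infty$ it vanishes. Hence the region $|z|\le c+l$ contributes at most $(1+l/c)^kS$ to the first average. On the remaining region $|z-t|>l$, so its contribution is at most $w(2)\int\pi(df)\int_{|x|>l}f^2\,dx=o(1)$.

Splitting $\Gamma_2$ according to whether $|s-t|\le l$ gives

$$\mathrm{Av}_c\,\Gamma_2\le w(2)(l/c)^k+\sup_{|x|>l}W[(f*g)(x)]=o(1).\qquad∎$$

**PROPOSITION 3.** *The functional $G(\cdot,0)$ attains its minimum on $\mathscr F(\rho)$. In particular, so does $J$. Every minimizer of $J$ has a version that is continuous, compactly supported and log-concave.*

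PROOF. The set $\mathscr F(\rho)$ is convex and weakly compact. Let a minimizing sequence $f_j$ converge weakly to $f$, and put $h=f*g$. Then $f_j*g\to h$ pointwise, and by (3.1) uniformly on each compact set $C$. Thus

$$\liminf_jG(f_j,0)\ge\liminf_j\int_Cf_j^2\,W(h)\ge\int_Cf^2\,W(h).$$

Letting $C$ increase to $R^k$ proves existence. For $w(z)=z$ we have $G(\cdot,0)=2J$.

Now let $f$ minimize $J$. The trilinear form $\int f_1f_2(f_3*g)$ is bounded on $L_2$, so $J$ is differentiable, with gradient

$$q=2fh+f^2*g.\tag{3.5}$$

Because $\mathscr F(\rho)$ is convex, $f$ also minimizes the linear functional $\langle q,\cdot\rangle$ there. This is a convex program on the nonnegative cone of $L_2$, and $(1+\rho)g/2$ satisfies both of its constraints strictly. By the Lagrange multiplier theorem (Luenberger (1969), Section 8.3), there are $\lambda,\mu\ge0$ such that $f$ minimizes $\langle q-\lambda g,f_1\rangle+\mu\|f_1\|^2$ over all $f_1\ge0$. Hence $q-\lambda g+2\mu f\ge0$ almost everywhere, with equality where $f>0$. Equivalently,

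$$2f(h+\mu)=(\lambda g-f^2*g)_+.\tag{3.6}$$

For $j=1,2$, define

$$L_j(z)=\frac{(f^j*g)(z)}{g(z)}=\int f^j(y)\exp(z'y/2-|y|^2/4)\,dy.$$

These are finite positive Laplace transforms, so they are continuous and log-convex. Dividing (3.6) by $g$ gives

$$f=\frac{(\lambda-L_2)_+}{2(L_1+\mu/g)}.\tag{3.7}$$

The numerator is concave on the convex set where it is positive, so it is log-concave. The denominator is a sum of log-convex functions, so it is log-convex. Thus (3.7) defines a continuous log-concave version of $f$.

Suppose that $f$ vanishes on a half-space $\{y'e>0\}$, where $|e|=1$. Then $L_2(z+se)$ is nonincreasing in $s$. The nonempty set $\{f>0\}=\{L_2<\lambda\}$ must then meet that half-space, which is a contradiction. Therefore $L_2(z+se)\to\infty$ as $s\to\infty$, for all $z$ and $e$. The closed convex set $\{L_2\le\lambda\}$ contains no half-line, so it is bounded. ∎

Proposition 3 does not assert that a minimizer is symmetric. The next result makes symmetry unnecessary. Let $dO$ be Haar probability on the orthogonal group of $R^k$.

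**PROPOSITION 4.** *Let $f\not\equiv0$ be continuous, compactly supported and log-concave. Put $F(u)=\int f^2(z)(f*g)(z+u)\,dz$. Then*

$$\int F(Ou)\,dO<F(0)\quad\text{for every }u\ne0.\tag{3.8}$$

PROOF. We have $F=\kappa*g$, where $\kappa(t)=\int f^2(z)f(z+t)\,dz$. Marginals of log-concave functions are log-concave (Prékopa (1973)), so $\kappa$ is log-concave. Hölder's inequality gives $\kappa(t)\le\int f^3=\kappa(0)$. Hence $\kappa$ is nonincreasing along every ray from the origin.

The rotation average $\bar\kappa$ is therefore a nonzero mixture of indicators of centered balls, and the left side of (3.8) equals $(\bar\kappa*g)(u)$. For a centered ball $C$ and $u\ne0$, we have $\int_Cg(t-u)\,dt<\int_Cg(t)\,dt$. Indeed, the noncentral chi-square distribution function decreases strictly in the noncentrality (cf. Anderson (1955)). Mixing over $C$ gives (3.8). ∎

We use these standard consequences of Assumption 1 (van der Vaart (1998), Chapters 6 and 7). Let $t_n\to t$ and $s_n\to s$, and let $\Lambda_n$ be the likelihood ratio of $P_{n,s_n}$ to $P_{n,t_n}$. Then $\{P_{n,t_n}\}$ and $\{P_{n,0}\}$ are mutually contiguous, and under $P_{n,t_n}$,

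$$Z_n-t\Rightarrow N_k(0,I),\qquad\Lambda_n^{1/2}=g(Z_n-s)/g(Z_n-t)+o_p(1).\tag{3.9}$$

Since $\eta_\theta$ has mean zero and is not null, some $C_0\in\mathscr A$ has $0<P_\theta(C_0)<1$. Let $E_n$ be the event that exactly $\lfloor n/2\rfloor$ observations fall in $C_0$, and put $M_n=P_\theta^n(\cdot\mid E_n)$. By the Cauchy–Schwarz inequality and Stirling's formula,

$$\sup_\tau A(P_\tau^n,M_n)\le\sup_\tau P^n_\tau(E_n)^{1/2}=O(n^{-1/4}).\tag{3.10}$$

For tame $f$ and fixed $t$, put $\psi=f/g$ and $m_n=\int\psi^2(Z_n-t)\,dP_{n,t}$. The function $\psi$ is bounded and continuous, so $m_n\to\|f\|^2<1$. For large $n$ we may therefore define an exchangeable probability by

$$dQ_n(f,t)=\psi^2(Z_n-t)\,dP_{n,t}+(1-m_n)\,dM_n.\tag{3.11}$$

**PROPOSITION 5.** *Under Assumptions 1 and 2,*

$$\sup_{s:\,\theta_n(s)\in\Theta}|A(P_{n,s},Q_n(f,t))-(f*g)(s-t)|\to0.\tag{3.12}$$

*In particular, $Q_n(f,t)\in B_n(\theta_n(t))$ for large $n$.*

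PROOF. By (3.10) and subadditivity of the square root, the affinity in (3.12) is uniformly within $o(1)$ of

$$a_n(s)=\int\psi(Z_n-t)\,(dP_{n,s}\,dP_{n,t})^{1/2}.$$

By passing to subsequences, it suffices to treat $s_n\to s$ and $|s_n|\to\infty$.

In the first case, $\Lambda_n^{1/2}$ is bounded in $L_2$ and hence uniformly integrable. So (3.9) gives $a_n(s_n)\to(f*g)(s-t)$.

For the second case, Assumptions 1 and 2 give $H(P_\tau,P_\theta)\ge\epsilon\min(|\tau-\theta|,1)$ for some $\epsilon>0$. Also $H(P_{\theta_n(t)},P_\theta)=O(n^{-1/2})$. Hence $nH^2(P_{\theta_n(s_n)},P_{\theta_n(t)})\to\infty$, and

$$a_n(s_n)\le(\sup\psi)\,A(P_{n,s_n},P_{n,t})\to0.$$

By (3.1), $(f*g)(s_n-t)\to0$ as well. The last assertion follows on taking $s=t$. ∎

## 4. Proofs of the main results

The lower bounds follow the scheme of Hájek (1972) and Le Cam (1972), as used by Beran (1980). It is convenient to work with the *gain*

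$$w(2)-R_n(T_n,Q)=E_Q\,W[A(P^n_{T_n},Q)].$$

PROOF OF THEOREM 1. Attainment of $K_*$ is part of Proposition 1.

(i) Fix $c$ and a finitely supported $\pi$ on tame functions. Choose estimators and a subsequence along which $\bar R_n(T_n,c)$ tends to $\ell(c)=\liminf_n\inf_{T_n}\bar R_n(T_n,c)$. Along a further subsequence, $(Z_n,Y_n)\Rightarrow(Z,Y)$ in $R^k\times\dot R^k$ under $P_{n,0}$, and the law of $Y_n$ under $M_n$ converges to some $\beta$ on $\dot R^k$.

Let $D$ be the conditional distribution of $Y$ given $Z$. By (3.9) and Le Cam's third lemma, the limit law of $(Z_n,Y_n)$ under $P_{n,t}$ is $g^2(z-t)\,dz\,D(ds;z)$. By Proposition 5, the gain at $Q_n(f,t)$ is

$$E_{P_{n,t}}\psi^2(Z_n-t)W[(f*g)(Y_n-t)]+(1-m_n)E_{M_n}W[(f*g)(Y_n-t)]+o(1).$$

Both integrands are bounded and continuous. Therefore, for $|t|\le c$ and every tame $f$,

$$\ell(c)\ge w(2)-\Gamma_1(f,t)-\Gamma_2(f,t).\tag{4.1}$$

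Average over $t$ and $\pi$, let $c\to\infty$, and apply Proposition 2. Optimizing over $\pi$ by (3.3) proves (i).

(ii) For the given estimators, the same argument yields (4.1) with $\ell(c)=\liminf_n\bar R_n(T_n,c)$. By (2.4), $D(\cdot;z)$ is the translate of $\nu$ by $z$. Thus $\Gamma_1(f,t)=\int G(f,u)\,\nu(du)$ for all $t$. The average of $\Gamma_2$ tends to zero by Proposition 2. Taking the infimum over tame $f$ and using (3.2) proves (ii).

(iii) Let $|t_n|\le c$ and $Q_n\in B_n(\theta_n(t_n))$ be arbitrary. It suffices to show that every subsequence has a further subsequence along which the lower limit of the gain is at least $w(2)-K(\nu)$.

Let $\xi_n\ge0$ be the square root of the density of the absolutely continuous part of $Q_n$ with respect to $P_{n,t_n}$. Under $P_{n,t_n}$ we have $E\xi_n^2\le1$ and $E\xi_n\ge\rho$. We may assume that $t_n\to t$ and that $(\xi_n,Z_n-t_n)\Rightarrow(\xi,Z)$, with $Z$ standard normal. Fatou's lemma gives $E\xi^2\le1$, and uniform integrability gives $E\xi\ge\rho$. Hence

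$$f(z)=g(z)\,E(\xi\mid Z=z)$$

belongs to $\mathscr F(\rho)$.

Put $b_n(s)=A(P_{n,t_n+s},Q_n)$. If $s_n\to s$, then $b_n(s_n)\ge E\xi_n\Lambda_n^{1/2}$, where $\Lambda_n$ is the likelihood ratio of $P_{n,t_n+s_n}$ to $P_{n,t_n}$. By (3.9) and Fatou's lemma,

$$\liminf_nb_n(s_n)\ge E[\xi\,g(Z-s)/g(Z)]=(f*g)(s).\tag{4.2}$$

Let $Y_n^\nu$ be the standardized form of $T_n^\nu$. By efficiency and contiguity, $(\xi_n,Y_n^\nu-t_n)\Rightarrow(\xi,Z+U)$, with $U$ independent of $(\xi,Z)$. The gain is at least $E\,\xi_n^2\,W[b_n(Y_n^\nu-t_n)]$. Take an almost surely convergent representation, and apply (4.2), Fatou's lemma and Jensen's inequality. The lower limit of the gain is then at least

$$E\,\xi^2\,W[(f*g)(Z+U)]\ge\int G(f,u)\,\nu(du)\ge w(2)-K(\nu).$$

(iv) Take $\theta=0$. An orthogonal transformation carries the sample to $(z,y)$, where $z=n^{1/2}\bar x$ and $y\in R^{(n-1)k}$; for $n=1$, $y$ is absent. The root density of $P_{n,t}$ becomes $g(z-t)g_1(y)$, with $g_1^2$ standard normal.

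Let $Q\in B_n(n^{-1/2}t)$, and let $p$ be the Lebesgue density of its absolutely continuous part. Put

$$f(z)=\int p^{1/2}(z+t,y)\,g_1(y)\,dy.$$

Then $f^2(z)\le\int p(z+t,y)\,dy$ and $A(P_{n,s},Q)=(f*g)(s-t)$. So $f\in\mathscr F(\rho)$, and the gain of $\bar x+n^{-1/2}U$ is at least $\int G(f,u)\,\nu(du)$. This gives the upper bounds.

Conversely, given $f\in\mathscr F(\rho)$, let $Q$ consist of the density $f^2(z-t)g_1^2(y)$ and an atom of mass $1-\|f\|^2$ at the origin. Again $A(P_{n,s},Q)=(f*g)(s-t)$. The gain of any estimator is at most $\Gamma_1(f,t)+\Gamma_2(f,t)$, where $D$ is the law of $Y_n$ given $z$ under the model and $\beta$ is its law at the origin. Propositions 1 and 2 give the lower bound. ∎

PROOF OF THEOREM 2. Let $f$ minimize $G(\cdot,0)$ on $\mathscr F(\rho)$, and put $\bar G(u)=\int G(f,Ou)\,dO$. We claim that

$$\bar G(u)<\bar G(0)\quad\text{for }u\ne0.\tag{4.3}$$

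Grant this for the moment. Each $f\circ O$ lies in $\mathscr F(\rho)$, and $G(f\circ O,u)=G(f,Ou)$. So for $\nu\ne\delta_0$,

$$w(2)-K(\nu)\le\int\bar G\,d\nu<\bar G(0)=w(2)-K(\delta_0).$$

The remaining assertions then follow from Theorem 1.

In case (a), (4.3) follows from Propositions 3 and 4.

In case (b), first consider $G(g,u)=E\,W[\exp(-|Z+u|^2/8)]$. It is a nonzero mixture of the functions $\Pr(|Z+u|\le s)$, $0<s<\infty$. Each of these has a strict maximum at $u=0$, with negative definite Hessian $\int_{|z|\le s}(zz'-I)g^2\,dz$. Hence, for some $\delta>0$, the Hessian of $G(g,\cdot)$ is negative definite on $|u|\le\delta$, and $\sup_{|u|\ge\delta}G(g,u)<G(g,0)$.

Now $\|f-g\|^2\le2-2\rho$. As $\rho\to1$, therefore, $f^2\to g^2$ in $L_1$, and $f*g\to g*g$ uniformly together with its first two derivatives. Since $W$ is $C^2$, also $\bar G\to G(g,\cdot)$ uniformly together with its first two derivatives. For $\rho$ near 1, $\bar G$ thus has both properties just noted. Being even, it has zero gradient at the origin, and (4.3) follows. ∎

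PROOF OF THEOREM 3. Let $f$ be a minimizer of $J$ on $\mathscr F(\rho)$, as in Proposition 3.

(i) The upper bound is $J(\rho g)$. For the lower bound, let $\varphi$ be the $N_k(0,vI)$ density with $v=(1+\sqrt{13})/3$, and put

$$p(z)=(g*\varphi)(z)=(2\pi)^{-k/4}\Big(\frac2{2+v}\Big)^{k/2}\exp\Big(-\frac{|z|^2}{2(2+v)}\Big).$$

Let $\zeta=f^{3/2}$. Since $f^2(x)f(y)+f(x)f^2(y)\ge2\zeta(x)\zeta(y)$, we have $J(f)\ge\langle\zeta,g*\zeta\rangle$. Apply Hölder's inequality, and then the Cauchy–Schwarz inequality for the positive definite kernel $g(x-y)$:

$$\rho^3\le\langle f,g\rangle^3\le\langle\zeta,g*\varphi\rangle^2\int g^3p^{-2}\le J(f)\,\langle\varphi,p\rangle\int g^3p^{-2}.$$

Evaluating the Gaussian integrals gives

$$\langle\varphi,p\rangle\int g^3p^{-2}=\Big[\frac{(2+v)^3}{2(1+v)(2+3v)}\Big]^{k/2}=\gamma^{-k}.$$

(ii) If $\rho<\rho'$, then $(\rho/\rho')\mathscr F(\rho')\subset\mathscr F(\rho)$. As $J$ is homogeneous of degree three, $V_k(\rho)/\rho^3$ is nondecreasing.

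We next show that log-concavity implies

$$J(f)\ge(2/9)^k\,\|f\|^2\,\langle f,g\rangle.\tag{4.4}$$

Let $y_0$ maximize $f(y)\exp(-|y|^2/12)$. In $J(f)=\iint f^2(x_1)f(y_1)g(x_1-y_1)\,dx_1\,dy_1$, substitute $x_1=(2x+y_0)/3$ and $y_1=(2x+y)/3$. The Jacobian is $(2/9)^k$, and

$$f^2(x_1)f(y_1)\ge f^2(x)f^{2/3}(y_0)f^{1/3}(y)\ge f^2(x)f(y)\exp[(|y_0|^2-|y|^2)/18],$$

$$g(x_1-y_1)\ge g(0)\exp[-(|y_0|^2+|y|^2)/18].$$

The product is at least $f^2(x)f(y)g(y)$, which proves (4.4).

Since $J(f)\le\rho^3$, (4.4) gives $\|f\|^2\le(9/2)^k\rho^2$. If $\rho<\rho'\le(2/9)^{k/2}$, it follows that $(\rho'/\rho)f\in\mathscr F(\rho')$. Thus $V_k(\rho')/\rho'^3\le V_k(\rho)/\rho^3$, and the ratio is constant on this range.

By (i), $c_k\ge\gamma^k$. By scaling, $c_k\le J(f_1)/\langle f_1,g\rangle^3$ for every nonzero $f_1\ge0$ in $L_2$. Put

$$b=\frac34+\frac1{v(2+v)}=\frac{2+\sqrt{13}}6,$$

and let $f_1$ be the indicator of the shell $C=\{k/b\le|z|^2\le k/b+1\}$. Its volume satisfies $|C|^{1/k}\to(2\pi e/b)^{1/2}$. On $C$, each of $g$, $\varphi$ and $p$ varies by a factor bounded in $k$. From $f_1\le\varphi/\min_C\varphi$ we obtain

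$$c_k\le\frac{\max_Cp}{|C|^2\,\min_C\varphi\,\min_Cg^3}=O(1)\,|C|^{-2}(2\pi e)^k\Big(\frac{2v}{2+v}\Big)^{k/2}.$$

The $k$th root of the right side has upper limit at most $b[2v/(2+v)]^{1/2}$. This equals $\gamma$, because $2v/(2+v)=(\sqrt{13}-1)/3$.

(iii) For $f_1\in\mathscr F(\rho)$, we have $\|f_1-g\|\le r$ and $|\langle f_1-g,g\rangle|\le r^2/2$. By (3.5), the gradient of $J$ at $g$ is $g\chi$, where

$$\chi(z)=2\exp(-|z|^2/8)+(2/3)^{k/2}\exp(|z|^2/12).$$

Let $d$ be the component of $g\chi$ orthogonal to $g$. Then $\|d\|^2=\operatorname{Var}\chi(Z)>0$. The formula $E\exp(-s|Z|^2)=(1+2s)^{-k/2}$ shows that this variance is $\alpha_k^2$. Uniformly on $\mathscr F(\rho)$,

$$J(f_1)=(4/5)^{k/2}+\langle d,f_1-g\rangle+O(r^2),$$

which gives the lower bound in (2.11).

For the upper bound, approximate $-d/\alpha_k$ by unit vectors $d_0\perp g$ with $d_0/g$ bounded. For $\rho$ near 1, the function $\rho g+(1-\rho^2)^{1/2}d_0$ lies in $\mathscr F(\rho)$, and $(1-\rho^2)^{1/2}\sim r$. ∎

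PROOF FOR EXAMPLE 1. By Theorems 2 and 3, the left side of (2.12) is at least $V_k(\rho)\ge c_k\rho^3$ whenever $0<\rho<\sup_\tau A(P^n_\tau,Q)$. Conversely, suppose some estimator satisfies (2.12) with constant $C>0$ and exponent $a\ge0$. Then (2.8) gives $C\rho^a\le V_k(\rho)=c_k\rho^3$ for all small $\rho$. Hence $a\ge3$, and $C\le c_k$ if $a=3$. ∎

PROOF FOR EXAMPLE 2. The stated laws have affinity at least $(1-b^2/n)^{n/2}$ with $P^n_\tau$. The estimators named are location equivariant and asymptotically linear. The influence function $\iota$ of such an estimator satisfies $\int\iota(x)x'g^2(x)\,dx=I$ (Beran (1980), Example 2). By the central limit theorem, (2.4) holds with $\nu$ centered normal, having the covariance of $\iota(Z)-Z$. This differs from $\delta_0$ unless $\iota(x)=x$ almost everywhere. Theorem 2 applies. ∎

PROOF FOR EXAMPLE 3. Let $\epsilon=\frac12\min(1/3,\,1-\rho^2)$, and choose $\delta>0$ with $\Pr(|Z|\le\delta)<\epsilon$. Put $\rho_1=\rho\exp(-\delta^2/16)$ and $z_0=2-2\rho_1$. Then $W(a)=2(a-\rho_1)_+$.

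Let $T_n$ be nonrandomized, and use the coordinates $(z,y)$ from the proof of Theorem 1(iv). In the uncontaminated model, $z$ is minimax for the loss $1\{|Y_n-t|>\delta\}$ (Beran (1980), Proposition 1). So some $t$ has $P_{n,t}(|Y_n-t|\le\delta)<\epsilon$.

Let $C$ be the set of $(z,y)$ such that $|Y_n-t|>\delta$ holds both at $(z,y)$ and at $(2t-z,y)$. Then $m=P_{n,t}(C)>\max(2/3,\rho^2)$. Let $Q$ consist of $(\rho/m)^2P_{n,t}$ restricted to $C$, together with an atom of mass $1-\rho^2/m$ at a point of $C$. By the symmetry of $C$,

$$\begin{aligned}A(P_{n,t+u},Q)&=\rho\,e^{-|u|^2/4}\,E_{P_{n,t}}[\cosh(u'(z-t)/2)\mid C]\\&\le\rho\,e^{-|u|^2/4}\,[1+\tfrac32(e^{|u|^2/8}-1)]\le\rho\,e^{-|u|^2/16}.\end{aligned}$$

The first line with $u=0$ shows that $Q\in B_n(n^{-1/2}t)$. Since $Q(C)=1$, the fitted law has affinity at most $\rho_1$ with $Q$ almost surely. The risk is therefore $z_0$.

Now take $\nu=N_k(0,I)$ and put $\Delta=\rho-\rho_1$. By (3.1), every $f\in\mathscr F(\rho)$ has $W[(f*g)(x)]\ge\Delta$ for $|x|\le\Delta$. Choose $l$ with $\int_{|z|>l}g^2\le\rho^2/4$. The Cauchy–Schwarz inequality then gives $\int_{|z|\le l}f^2\ge\rho^2/4$. Consequently

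$$z_0-K(\nu)\ge\tfrac14\Delta\rho^2\min_{|z|\le l}\Pr(|z+U|\le\Delta)>0.\qquad∎$$

PROOF FOR EXAMPLE 4. Under Assumption 3, $G(\rho g,u)\le\rho^2w(2)$, so $K_*\ge(1-\rho^2)w(2)$. An unbounded nondecreasing loss has minorants that satisfy Assumption 3 and are arbitrarily large at $z=2$. Apply (2.8) to these minorants. ∎

## REFERENCES

ADUSUMILLI, K. (2026). You've got to be efficient: ambiguity, misspecification and variational preferences. Preprint.

ANDERSON, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6** 170–176.

ANDREWS, I., LI, R. and SHANG, Y. (2026). Misspecification-averse estimation. arXiv:2604.23176.

BERAN, R. (1980). Asymptotic lower bounds for risk in robust estimation. *Ann. Statist.* **8** 1252–1264.

BERAN, R. (1981). Efficient robust estimates in parametric models. *Z. Wahrsch. Verw. Gebiete* **55** 91–108.

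BERAN, R. (1982). Robust estimation in models for independent non-identically distributed data. *Ann. Statist.* **10** 415–428.

BICKEL, P. J., KLAASSEN, C. A. J., RITOV, Y. and WELLNER, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models.* Johns Hopkins Univ. Press.

FAN, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* **39** 42–47.

HÁJEK, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proc. Sixth Berkeley Symp. Math. Statist. Prob.* **1** 175–194.

LE CAM, L. (1972). Limits of experiments. *Proc. Sixth Berkeley Symp. Math. Statist. Prob.* **1** 245–261.

LECESTRE, A. (2023). Robust estimation for ergodic Markovian processes. arXiv:2307.03666.

LEVY, B. C. and NIKOUKHAH, R. (2004). Robust least-squares estimation with a relative entropy constraint. *IEEE Trans. Inform. Theory* **50** 89–104.

LUENBERGER, D. G. (1969). *Optimization by Vector Space Methods.* Wiley, New York.

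MILLAR, P. W. (1981). Robust estimation via minimum distance methods. *Z. Wahrsch. Verw. Gebiete* **55** 73–89.

PRÉKOPA, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

RIEDER, H. (1994). *Robust Asymptotic Statistics.* Springer, New York.

VAN DER VAART, A. W. (1998). *Asymptotic Statistics.* Cambridge Univ. Press.
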